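# A short convergence proof of the alternating direction method of multipliers for the discrete unilateral contact problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Koko's theorem that the dual alternating direction method of multipliers (ADMM) for the discrete frictionless contact problem converges for every penalty parameter. The setting is his: a positive definite stiffness matrix, one constraint per contact node and a diagonal contact mass matrix. One energy identity shows that an iteration is a strict contraction. The proof needs no eigenvalue, no reduction to box constraints and no prior existence of a saddle point. We also confirm that Koko's penalty parameter minimizes the worst-case convergence factor, and we show that the value he states for this factor is too small.

**Keywords:** unilateral contact, augmented Lagrangian, ADMM, energy identity, contraction.

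## 1 Introduction

Frictionless contact between an elastic body and a rigid foundation leads, after discretization, to a quadratic program with inequality constraints. ADMM [1, 6] solves it by alternating a linear elasticity solve with a nodal truncation. Koko [7] rewrites this method as a recursion on two dual vectors. His main theorem [7, Th. 4.2] states that the recursion converges for every penalty parameter $r>0$. His argument studies the spectrum of an associated block matrix, which does not by itself control the nonlinear recursion.

Three known arguments lead to a complete proof.

- *Lyapunov functions.* One starts from a saddle point, shows that the distance to it decreases, and identifies the limit [1, 6, 9]. Svaiter [9] gives a streamlined version. Deng and Yin [2] obtain a linear rate by bounding the distance by its decrease.
- *Reflections.* Following Lions and Mercier [8], one writes the iteration as the average of the identity and a product of two reflections. One reflection is then shown to contract, by an eigenvalue computation in Ghadimi et al. [4] and by convex duality in Giselsson and Boyd [5].
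- *Contraction on pairs.* The simplest proof known to us, and the closest to ours, is that of Zaupa and Johansson [10, Th. 4.2]. For box constraints, they rescale and diagonalize the Hessian and compute the singular values of the linear part of the step. Constraint matrices of full row rank are treated afterwards [10, §4.3].

We keep the outline of [10], a linear map followed by a nonexpansive one. We replace the rescaling, the diagonalization, the singular values and the separate passage to general constraints by one operation: multiplying the equilibrium equation by the displacement. The resulting identity (4.3) is an exact form, for two arbitrary inputs, of a familiar Lyapunov estimate (see [9, Lemma 3.1]). Its dissipation terms vanish only when the inputs coincide, and this proves the theorem. Neither the contraction property nor the use of energy estimates is new. The contribution is this shorter route from one to the other.

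Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the whole proof, and its only outside tool is Banach's fixed point theorem. Section 5 treats the penalty parameter, and Section 6 examines variants of the hypotheses and of the recursion. Section 4 does not depend on these last two sections.

## 2 The model problem and ADMM algorithm

Consider a linearly elastic body in $\mathbb R^d$, clamped on part of its boundary and meshed with $n$ nodes, of which $m$ may touch the foundation. The discrete problem of [7, §3] is

$$\text{minimize}\quad J(u)=\tfrac12u^\top Au-f^\top u\quad\text{subject to}\quad Nu\le g. \tag{2.1}$$

The load $f\in\mathbb R^{dn}$ and the gap $g\in\mathbb R^m$ are arbitrary. Unless stated otherwise, the matrices are as follows.

- The stiffness matrix $A$ is symmetric positive definite.
- The $m\times dn$ matrix $N$ is such that $N^\top$ is injective. This is automatic in [7], where $(Nu)_j$ is the normal displacement at the $j$-th contact node. The rows of $N$ are then unit vectors with disjoint supports, so $NN^\top=I$.
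- The contact mass matrix $M$ is positive definite and diagonal, as in [7, §5]. Non-diagonal matrices are treated in Section 6.1.

On $\mathbb R^m$ we use $\langle x,y\rangle=x^\top My$ and its norm $\|\cdot\|$. On pairs we use $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. We write $x^+=\max(x,0)$ and $x^-=\min(x,0)$ componentwise, so that $x=x^++x^-$.

The discrete equilibrium and contact conditions are

$$Au+N^\top M\lambda=f,\qquad Nu\le g,\qquad M\lambda\ge0,\qquad\langle\lambda,Nu-g\rangle=0. \tag{2.2}$$

If they hold, then $u$ is the unique solution of (2.1), because every admissible $\tilde u\ne u$ satisfies

$$J(\tilde u)-J(u)=\tfrac12(\tilde u-u)^\top A(\tilde u-u)+\langle\lambda,g-N\tilde u\rangle>0.$$

For $r>0$, ADMM minimizes the augmented Lagrangian

$$J(u)+\langle\lambda,Nu-p\rangle+\tfrac r2\|Nu-p\|^2$$

first in $u$, then in $p\le g$, and finally updates $\lambda$. With the positive definite matrix $A_r=A+rN^\top MN$, the steps are

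$$\begin{aligned}
A_ru^{k+1}&=f+N^\top M(rp^k-\lambda^k),\\
r(p^{k+1}-g)&=\big(\lambda^k+r(Nu^{k+1}-g)\big)^-,\\
\lambda^{k+1}&=\lambda^k+r(Nu^{k+1}-p^{k+1}).
\end{aligned}$$

## 3 Dual algorithms

### 3.1 Elimination of the auxiliary unknown

In the variables $\lambda_+^k=\lambda^k$ and $\lambda_-^k=r(p^k-g)$ of [7], the method reads as follows.

---

**Algorithm 1.** Dual ADMM

*Initialization.* Choose $r>0$ and any $\lambda_+^0,\lambda_-^0\in\mathbb R^m$.

*Iteration $k\ge0$.* Compute

$$A_ru^{k+1}=f+N^\top M(rg+\lambda_-^k-\lambda_+^k), \tag{3.1}$$

$$z^{k+1}=\lambda_+^k+r(Nu^{k+1}-g), \tag{3.2}$$

$$\lambda_+^{k+1}=(z^{k+1})^+,\qquad\lambda_-^{k+1}=(z^{k+1})^-. \tag{3.3}$$

---

We denote the map $(\lambda_+^k,\lambda_-^k)\mapsto(\lambda_+^{k+1},\lambda_-^{k+1})$ by $\Phi$.

### 3.2 Pure dual form

Set $T=rNA_r^{-1}N^\top M$ and $c=r\big(NA_r^{-1}(f+rN^\top Mg)-g\big)$. Substituting (3.1) into (3.2) gives

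$$\lambda_\pm^{k+1}=\big[(I-T)\lambda_+^k+T\lambda_-^k+c\big]^\pm. \tag{3.4}$$

This is Koko's Algorithm 4 in the form [7, (4.1)–(4.2)] that he analyzes. In his display (3.8), the vectors $\lambda_+^k$ and $\lambda_-^k$ are interchanged in the update of $\lambda_-$. We regard this as a misprint. Section 6.2 shows that the interchanged recursion also converges, but not always to the contact solution.

## 4 Convergence

**Proposition 4.1.** *Under the assumptions of Section 2, $\Phi$ is a strict contraction of $\mathbb R^m\times\mathbb R^m$ for every $r>0$.*

PROOF. Apply one iteration to two arbitrary pairs. Let $(a,b)$ be the difference of the inputs, $(a',b')$ that of the outputs and $v$ that of the displacements. Put $w=rNv$. By (3.1)–(3.3),

$$Av=N^\top M(b-a-w),\qquad a'+b'=a+w. \tag{4.1}$$

Both $t\mapsto t^+$ and $t\mapsto t^-$ are nondecreasing, so $a'_jb'_j\ge0$ for all $j$. Hence $\langle a',b'\rangle\ge0$ and

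$$\|a'\|^2+\|b'\|^2\le\|a+w\|^2. \tag{4.2}$$

Multiplying the first equation of (4.1) by $2rv^\top$ gives $2r\,v^\top Av=2\langle w,b-a-w\rangle$, that is,

$$\|a+w\|^2+\|b-w\|^2+2r\,v^\top Av=\|a\|^2+\|b\|^2. \tag{4.3}$$

If the second and third terms both vanish, then $v=0$ and $b=w=0$. Then (4.1) gives $N^\top Ma=0$, so $a=0$.

Thus the map $(a,b)\mapsto a+w$ strictly shortens every nonzero vector. It is linear, since $A_rv=N^\top M(b-a)$. Its norm $q$ is attained on the unit sphere, so $q<1$. By (4.2), $\|(a',b')\|\le q\|(a,b)\|$. $\square$

**Theorem 4.2 (Convergence).** *Under the assumptions of Section 2, Algorithm 1 converges for every $r>0$ and every initial pair. More precisely,*

$$(u^k,\lambda_+^k,\lambda_-^k)=\big(u,\lambda,r(Nu-g)\big)+O(q^k)$$

*for some $q<1$, where $(u,\lambda)$ satisfies (2.2). In particular, $u$ solves (2.1).*

PROOF. By Banach's theorem, a $q$-contraction of a complete metric space has a unique fixed point, and its iterates approach that point with error $O(q^k)$. Let $(\lambda_+,\lambda_-)$ be the fixed point of $\Phi$. By (3.1)–(3.2), $u^k$ and $z^k$ converge at the same rate to some $u$ and $z$.

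In the limit, (3.3) gives $\lambda_\pm=z^\pm$. Then (3.2) gives $\lambda_-=r(Nu-g)$, and (3.1) becomes $Au+N^\top M\lambda_+=f$. The other conditions of (2.2) are $z^-\le0$, $Mz^+\ge0$ and $\langle z^+,z^-\rangle=0$, which hold for every $z$. $\square$

The existence of a solution and of a multiplier is a by-product. Note also that Proposition 4.1 uses only $v^\top Av>0$ for $v\ne0$. It therefore holds for nonsymmetric $A$, where orthogonal diagonalization is not available.

## 5 Optimal penalty parameter

Eigenvalues are needed only to express the best parameter. The matrix $S=NA^{-1}N^\top M$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. Since $XY$ and $YX$ have the same nonzero eigenvalues, its eigenvalues are the nonzero eigenvalues of $A^{-1}N^\top MN$. As in [7], call the smallest $\lambda_m$ and the largest $\lambda_M$. Set

$$\theta(r)=\max\left\{\frac1{1+r\lambda_m},\ \frac{r\lambda_M}{1+r\lambda_M}\right\}.$$

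The next bound and the decomposition used to prove it are due to Ghadimi et al. [4, Ths. 3 and 4]. The sharpness argument adapts [5, §3.2]. We include both in order to settle [7, Cor. 4.3].

**Proposition 5.1.** *Under the assumptions of Section 2, with $z=\lim z^k$,*

$$\|z^{k+1}-z\|\le\theta(r)\|z^k-z\|,\qquad k\ge1. \tag{5.1}$$

*For all such $A,N,M,g$ and all $r>0$, some load and initial pair give equality, with $z^k\ne z$, for every $k\ge1$. The worst-case factor $\theta(r)$ has the unique minimizer*

$$r^*=\frac1{\sqrt{\lambda_m\lambda_M}},\qquad\text{and}\qquad\theta(r^*)=\frac1{1+\sqrt{\lambda_m/\lambda_M}}.$$

PROOF. In (4.1), take as inputs the $k$-th pair and the fixed point, and put $s=z^{k+1}-z=a+w$. Then $s-a=rS(b-s)$, that is,

$$(I+rS)s=a+rSb. \tag{5.2}$$

Equivalently, $2s=(a+b)+R(a-b)$, where $R=(I+rS)^{-1}(I-rS)$. The matrix $R$ is self-adjoint, with eigenvalues $(1-r\mu)/(1+r\mu)$ as $\mu$ runs over those of $S$. Hence $\|R\|=2\theta(r)-1$. For $k\ge1$ both inputs are outputs of $\Phi$, so $a+b=z^k-z$ and $\langle a,b\rangle\ge0$. Thus $\|a-b\|\le\|a+b\|$, and (5.1) follows.

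Any $z\in\mathbb R^m$ is the limit for some load. Indeed, $N$ is onto, so we can choose $u$ with $r(Nu-g)=z^-$ and set $f=Au+N^\top Mz^+$. Then $(z^+,z^-)$ is fixed. We use two choices.

- Let all components of $z$ be positive. Start from $(z+e,0)$, where $e$ is an eigenvector of $S$ for $\lambda_m$, so small that $z+e$ has positive components. By (5.2) and induction, $z^k=z+(1+r\lambda_m)^{-k}e$.
- Let all components of $z$ be negative. Start from $(0,z+e)$, where $e$ is a small eigenvector for $\lambda_M$. In the same way, $z^k=z+\big(r\lambda_M/(1+r\lambda_M)\big)^ke$.

One of these attains $\theta(r)$. Finally, the first term in $\theta(r)$ is strictly decreasing and the second is strictly increasing. They agree when $r^2\lambda_m\lambda_M=1$. $\square$

Thus the parameter of [7, Cor. 4.3] is optimal in the worst case over loads and initial pairs. However, the bound

$$\frac{1-\sqrt{\lambda_m/\lambda_M}}{1+\sqrt{\lambda_m/\lambda_M}}$$

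stated there for the asymptotic factor is smaller than $\theta(r^*)$, so it is false in general. For example, take the scalars $A=N=M=f=1$ and $g=0$. Then $r^*=1$ and the stated bound is $0$, while the iterates from $(0,0)$ are $\lambda_+^k=1-2^{-k}$. The stated constant belongs to the fully over-relaxed method [4, Th. 7].

## 6 Variants and examples

### 6.1 Non-diagonal mass matrices

Let $M$ be any symmetric positive definite matrix. Exact minimization in $p$ still gives Algorithm 1, provided $z^-$ denotes the projection of $z$ onto $\{x\le0\}$ in the norm $\|\cdot\|$, and $z^+=z-z^-$. This projection satisfies

$$\langle z^+,x-z^-\rangle\le0\qquad\text{for all }x\le0.$$

Writing this for two points, each tested at the projection of the other, and adding gives $\langle a',b'\rangle\ge0$. The choices $x=0$ and $x=2z^-$ give $\langle z^+,z^-\rangle=0$. The choices $x=z^--y$ with $y\ge0$ give $Mz^+\ge0$. Section 4 uses nothing else about the truncations, so Theorem 4.2 holds with the same proof.

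If one instead keeps componentwise truncation with a non-diagonal $M$, convergence can fail. Take $N=I$, $g=0$ and

$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad f=\begin{pmatrix}5\\2\end{pmatrix}.$$

A limit would satisfy $u=A^{-1}(f-M\lambda_+)$, $u\le0$ and $\lambda_+\ge0$. But then $u_1=1+3(\lambda_+)_2>0$, a contradiction. So positive definiteness of $M$ alone is not enough for the componentwise formulas.

### 6.2 Degenerate data and the interchanged recursion

Here $M$ is again diagonal. Identity (4.3) covers two further cases. The first is classical (compare [9]) and allows rigid body motions and dependent constraints.

**Proposition 6.1.** *Let $r>0$. The following iterations converge from every initial pair:*

*(i) Algorithm 1 with $A$ symmetric positive semidefinite and $N$ arbitrary, provided $A_r$ is invertible and (2.2) has a solution;*

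*(ii) under the assumptions of Section 2, the recursion [7, (3.7)–(3.8)] read literally, whose iteration map is*

$$\Psi(x,y)=\big([x+T(y-x)+c]^+,\ [y-T(y-x)+c]^-\big).$$

PROOF. We use the standard argument for paracontractions [3]. Let $F$ be a continuous self-map of a closed set $D\subset\mathbb R^{2m}$ that has a fixed point. Suppose $\|F(X)-X^*\|<\|X-X^*\|$ whenever $X^*$ is fixed and $X$ is not. Along an orbit, the distance to $X^*$ decreases to some $\ell$. A cluster point $Y$ satisfies $\|Y-X^*\|=\ell=\|F(Y)-X^*\|$, so it is fixed. Taking $X^*=Y$ shows that the orbit converges.

(i) Take $F=\Phi$ and $D=\{(z^+,z^-):z\in\mathbb R^m\}$, which contains all iterates with $k\ge1$. A solution of (2.2) gives the fixed point $(\lambda,r(Nu-g))$. Relations (4.1)–(4.3) still hold. If the distance from $X\in D$ to a fixed point does not strictly decrease, they give $w=b$, hence $a'+b'=a+b$. An element of $D$ is determined by the sum of its two entries, so $\Phi(X)=X$.

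(ii) Take $F=\Psi$ and $D=\mathbb R^{2m}$. The matrix $T$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. The map $\Psi$ is the projected gradient step, on the cone $x\ge0\ge y$, for

$$Q(x,y)=\tfrac12\langle T(x-y),x-y\rangle-\langle c,x+y\rangle.$$

On this cone $\|x-y\|\ge\|(x,y)\|$, so $Q$ has a minimizer there, which is a fixed point of $\Psi$.

Let $(a,b)=X-X^*$ with $X^*$ fixed. Before truncation, the difference of the outputs is $(a+w,b-w)$, where $w=T(b-a)$ is as in (4.3). Truncation does not increase the absolute value of any component of this difference, and never reverses its sign. Suppose the distance does not strictly decrease. Then (4.3) forces $v=0$, hence $w=0$, and truncation must leave every component of the difference unchanged. So $\Psi(X)-X^*=X-X^*$, and $X$ is fixed. $\square$

The limit in (ii) need not solve the contact problem. For the scalars $A=N=M=1$, $g=0$ and $f=-1$, the pair $(0,-1)$ is fixed by $\Psi$. Equation (3.1) then gives $u=-2/(1+r)$, which differs from the solution $u=-1$ unless $r=1$. This confirms that (3.4) is the intended recursion.

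## 7 Conclusion

With a positive definite stiffness matrix, nodal constraints and a diagonal mass matrix, ADMM for the discrete contact problem converges geometrically for every $r>0$. This follows from the monotonicity of truncation, the identity (4.3) and Banach's theorem. Spectral information is needed only to select the parameter: $r^*=1/\sqrt{\lambda_m\lambda_M}$ gives the best worst-case factor, $1/(1+\sqrt{\lambda_m/\lambda_M})$.

## References

Statement numbers refer to the arXiv versions where these are listed.

[1] BOYD S., PARIKH N., CHU E., PELEATO B. and ECKSTEIN J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3:1–122, 2011.

[2] DENG W. and YIN W. On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.*, 66:889–916, 2016.

[3] ELSNER L., KOLTRACHT I. and NEUMANN M. Convergence of sequential and asynchronous nonlinear paracontractions. *Numer. Math.*, 62:305–319, 1992.

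[4] GHADIMI E., TEIXEIRA A., SHAMES I. and JOHANSSON M. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. *IEEE Trans. Automat. Control*, 60:644–658, 2015. arXiv:1306.2454.

[5] GISELSSON P. and BOYD S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62:532–544, 2017. arXiv:1410.8479.

[6] GLOWINSKI R. and LE TALLEC P. *Augmented Lagrangian and Operator-Splitting Methods in Nonlinear Mechanics*. SIAM, Philadelphia, 1989.

[7] KOKO J. Alternating direction method of multiplier for the unilateral contact problem with an automatic penalty parameter selection. Preprint hal-02047516v1, 2019.

[8] LIONS P.-L. and MERCIER B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

[9] SVAITER B. F. A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967, 2018.

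[10] ZAUPA A. and JOHANSSON M. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
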